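# Sharp Limits of Squared Laguerre Models for Dependent Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Squared Laguerre expansions have been proposed for estimating survival functions under dependent censoring in the Extended Generalized Marshall–Olkin (EGMO) model. This study determines how much an expansion with $m$ terms per variable can improve on the assumption-free bounds of Peterson. We fix a time point and a generic true parameter in the model. For large $m$ and sample size $n$ at least a constant multiple of $m$, the best uniformly valid lower confidence bound exceeds Peterson's lower bound by exactly the order
$$\min\Big\{\frac1{\log m},\ \frac1{\sqrt m}+\frac{\log n}{m}\Big\}.$$
With the observed law known exactly, the order is $1/\log m$. The possible gain on Peterson's upper bound passes from exponentially small to constant order when $\log n$ is of order $m$. As $m\to\infty$, the minimax absolute error tends to the trivial value $1/2$, uniformly in $n$.

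**Keywords:** Dependent censoring, EGMO models, Laguerre polynomials, Partial identification, Peterson bounds, Lower bounds

## 1. Introduction

In survival analysis, a lifetime is often observed only up to a censoring time. When the two times may be dependent, the observed law does not determine the survival function ([1]). It only confines each survival probability to an interval, found by Peterson [2]. The set of all compatible marginal laws is described in [3].

Narrower conclusions require a model. Parametric copulas with parametric margins can be identifiable ([4]). The EGMO model ([5]) adds a common shock, so that failure and censoring may coincide. For common-shock models, [6] gives sufficient conditions for parametric identifiability, and [7] derives sharp identified sets under max-stability.

To avoid such rigid families, Helali [8] fitted the EGMO model with Bernstein polynomials. Recently, Fradi, Helali and Bousselmi [9] expanded the square roots of the latent densities in Laguerre polynomials, in the spirit of [10] and [11], and optimized the coefficients over a product of spheres. They state asymptotic normality at fixed degrees under regularity conditions. They also suggest that identifiability is recovered as the degrees grow ([9], Section 3).

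Because polynomials are dense, one may instead expect the identifying power of the model to fade. Density alone, however, gives no rate. Nor does it show that distant parameters have *exactly* the same observed law, so it leaves open whether a very large sample could separate them.

In this paper, we settle both questions for a fixed true parameter in the model that satisfies a generic condition, Assumption $(\mathbf H)$. Consider all parameters with $m$ terms per variable whose observed law is within $\eta$ of the true one, where $m$ is large and $\eta$ is at most a small multiple of $m^{-1/2}$. We prove that their smallest survival probability exceeds Peterson's lower bound by the order
$$\rho(m,\eta)=\min\Big\{\frac1{\log m},\ \frac1{\sqrt m}+\frac{\log(1/\eta)}m\Big\},\qquad \rho(m,0)=\frac1{\log m}.\tag{1}$$
The proof consists of an inequality valid for every such parameter and a matching construction. We also locate the transition for the upper bound. These results limit every inference procedure that is valid over the model, whatever criterion or optimizer it uses. To our knowledge, no such rate was known for a polynomial model of dependent censoring.

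The two extreme orders in (1) have counterparts in approximation theory. Polynomials of degree $m$ resolve the scale $m^{-1/2}$ for the weight $e^{-x}$ on a half-line, but only $1/\log m$ for the weight $e^{-|x|}$ on the line ([12], [13], [14]). We borrow from [14] the use of a Meixner–Pollaczek generating function. The link with censoring is that the observed law, known to precision $\eta$, controls the latent polynomial at *negative* times, over a length of order $\min\{m,\log^2(1/\eta)/m\}$. Increasing precision therefore turns the first weight into the second.

Section 2 fixes the model and Section 3 describes the observed law. Section 4 contains the polynomial estimates and the decomposition used in the constructions. The main results are stated in Section 5 and illustrated in Section 6. Section 7 concludes, and all proofs of lemmas and propositions are given in Section 8.

## 2. Model description and notations

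Let $X_1,X_2,X_3$ be positive random times, with $X_3$ independent of $(X_1,X_2)$. Put
$$T=\min(X_1,X_3),\qquad C=\min(X_2,X_3),\qquad Y=\min(T,C),\qquad \delta=\mathbb 1_{\{T\le C\}}.$$
Only $(Y,\delta)$ is observed. The densities of $(X_1,X_2)$ and $X_3$ are
$$f_{1,2}(x,y)=P(x,y)^2e^{-x-y},\qquad f_3(x)=Q(x)^2e^{-x},\qquad x,y\ge0.$$
Let $\Theta_m$ be the set of pairs $\theta=(P,Q)$ of real polynomials, of degree less than $m$ in each variable, for which both densities integrate to one. In the Laguerre basis $L_0,\dots,L_{m-1}$, it is a product of two unit spheres. As in Algorithm 2 of [9], we use the whole spheres, without sign restrictions. We take the three truncation orders of [9] to be equal.

Throughout, a time $t>0$ and a true parameter $\theta_0=(P_0,Q_0)\in\Theta_{m_0}$ are fixed, and $m\ge m_0$. The subscript $0$ refers to $\theta_0$. The target and its Peterson bounds are
$$S(\theta)=\mathbb P_\theta(T>t),\qquad S^-=\mathbb P_0(Y>t),\qquad S^+=1-\mathbb P_0(Y\le t,\delta=1).$$
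We write $\mathrm{TV}(\theta)$ for the total variation distance between the laws of $(Y,\delta)$ under $\theta$ and $\theta_0$, and
$$\mathrm{Kol}(\theta)=\max_{j=0,1}\ \sup_{x\ge0}\big|\mathbb P_\theta(Y>x,\delta=j)-\mathbb P_0(Y>x,\delta=j)\big|\le \mathrm{TV}(\theta).$$
The letters $c$ and $K$ denote positive constants that may change from line to line. They, and the threshold implicit in "for large $m$", depend only on $\theta_0$ and $t$ unless stated otherwise.

## 3. Dependent properties

For a real function $F$ on $\mathbb R^2$, define
$$A_F(x)=\int_0^\infty F(x,x+s)^2e^{-s}ds,\qquad B_F(x)=\int_0^\infty F(x+s,x)^2e^{-s}ds,\qquad x\in\mathbb R .$$
The sub-densities of $Z=\min(X_1,X_2)$ on $\{X_1<X_2\}$ and $\{X_2<X_1\}$ are $A_P(x)e^{-2x}$ and $B_P(x)e^{-2x}$. Hence
$$f_{Y,\delta=0}(x)=\overline F_3(x)B_P(x)e^{-2x},\qquad f_{Y,\delta=1}(x)=\overline F_3(x)A_P(x)e^{-2x}+f_3(x)\overline F_{1,2}(x,x),\tag{2}$$
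where
$$\overline F_3(x)=\int_x^\infty Q(u)^2e^{-u}du,\qquad \overline F_{1,2}(x,x)=\iint_{[x,\infty)^2}P(u,v)^2e^{-u-v}du\,dv.$$
The survival function of $Y$ is $\overline H(x)=\overline F_3(x)\overline F_{1,2}(x,x)$.

We use these formulas for all real $x$. They remain nonnegative, and $\overline F_3(x)\ge1$ for $x\le0$. The function $e^x\overline F_3(x)$ is a polynomial of degree less than $2m$. It divides the polynomial $h_\theta(x)=e^{3x}\overline H(x)$, whose degree is less than $6m$.

The target has the two representations
$$S(\theta)=\overline H(t)+\overline F_3(t)\,\mathbb P_\theta(X_2\le t<X_1),\tag{3}$$
$$S(\theta)=1-\mathbb P_\theta(Y\le t,\delta=1)-\mathbb P_\theta(T\le t,\delta=0).\tag{4}$$

We shall use the following assumption.

$(\mathbf H)$: $P_0$ is not divisible by $x-\tau$ or by $y-\tau$ for any real $\tau$.

For $m_0\ge2$, the polynomials violating $(\mathbf H)$ form a cone of dimension at most $m_0^2-m_0+1<m_0^2$. Thus $(\mathbf H)$ holds for almost every $\theta_0\in\Theta_{m_0}$. It also holds for $m_0=1$.

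Write $A_0=A_{P_0}$ and $B_0=B_{P_0}$. Assumption $(\mathbf H)$ says that these polynomials have no real zero. Both have degree $2r$, where $r$ is the largest integer such that $(\partial_x+\partial_y)^rP_0\ne0$. Consequently, under $(\mathbf H)$,
$$c(1+x^2)^r\le A_0(x),\,B_0(x)\le K(1+x^2)^r,\qquad x\in\mathbb R.\tag{5}$$
Every nonnegative polynomial on $\mathbb R$ is a sum of two squares. We fix real polynomials $\beta_1,\beta_2$ of degree at most $r$ with $B_0=\beta_1^2+\beta_2^2$.

## 4. Density decomposition

By (3), approaching $S^-$ requires that subjects censored before $t$ rarely survive beyond $t$. This forces $f_{1,2}$ to be large near $(t,t)$. We first give tools that limit this concentration, and then tools that produce it.

### 4.1. Polynomial estimates

**Lemma 1.** *Let $g$ be a complex polynomial of degree less than $d$, with $d\ge2$.*

*(i) For $\kappa>0$ and $z\in\mathbb C$,*
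$$|g(z)|^2\le\kappa d\,e^{4\sqrt{\kappa d|z|}}\int_0^\infty|g(x)|^2e^{-\kappa x}dx.$$

*(ii) For $0\le b\le d$ and complex $z$ with $|z|\le2t$,*
$$|g(z)|^2\le\exp\Big\{K\Big(\log d+\sqrt{\tfrac d{1+b}}\Big)\Big\}\int_{-b}^\infty|g(x)|^2e^{-4|x|}dx.$$

**Lemma 2.** *Partition $[t/2,3t/2]^2$ into $d^2$ equal squares. Let $F$ be a real polynomial of degree less than $d$ in each variable. If the integral of $F^2$ over each square is at most $a$, then $F^2\le Kd^2a$ on $[3t/4,5t/4]^2$.*

### 4.2. Joint density function decomposition

Set
$$M(F)=\iint_{0<y<x\le t}F(x,y)^2e^{-x-y}dx\,dy,\qquad M^\star=\int_0^tB_0(y)e^{-2y}dy,$$
$$\Delta(P)=\int_0^\infty\big(|A_P-A_0|+|B_P-B_0|\big)e^{-2x}dx .$$
The next lemma reduces the construction to making $\Delta(P)$ and $M^\star-M(P)$ small.

**Lemma 3.** *Let $P$ be a real polynomial of degree less than $m$ in each variable, with $\Delta(P)\le1/2$. Let $\theta\in\Theta_m$ consist of the normalized multiple of $P$ and of $Q_0$. Then*
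$$\mathrm{TV}(\theta)\le\Delta(P),\qquad S(\theta)\le S^-+3\Delta(P)+2\big(M^\star-M(P)\big)_+ .$$

Our polynomials have two parts. The first approximates a ridge of width $1/\Omega$ along the diagonal.

**Lemma 4.** *Assume $(\mathbf H)$ and let $\Omega\ge1$. There are real functions $q_j(s)=\int_{-\Omega}^{\Omega}e^{i\xi s}d\nu_j(\xi)$, $j=1,2$, where the complex measures $\nu_j$ have total variation at most $K\sqrt\Omega$, such that $\Psi(x,y)=\sum_j\beta_j(y)q_j(x-y)$ satisfies*
$$A_\Psi\le A_0\ \text{ and }\ B_\Psi\le B_0\ \text{ on }\mathbb R,\qquad M(\Psi)\ge M^\star-K/\Omega .$$

The second part places the remaining mass at a distance of order $m$ from the diagonal. From now on,
$$k=\lfloor m/2\rfloor,\qquad N=\lfloor10^{-5}m\rfloor .$$
Let $u_1$ be the positive multiple of $(1+s/k)^k$ for which $u_1(s)^2e^{-s}$ is a probability density on $(0,\infty)$. Denote the mean and variance of this density by $\mu$ and $\sigma^2$, and put $u_2(s)=u_1(s)(s-\mu)/\sigma$. Then $u_1$ and $u_2$ are orthonormal for $e^{-s}ds$ on $(0,\infty)$.

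**Lemma 5.** *Let $\Pi(x,y)$ and $\varphi_1,\varphi_2,\zeta_1,\zeta_2$ be real polynomials of degree at most $N$ in each variable. Put $U=\varphi_1^2+\varphi_2^2$ and $V=\zeta_1^2+\zeta_2^2$, and suppose that*
$$\int_0^\infty(A_\Pi+B_\Pi+U+V)e^{-2x}dx\le2.\tag{6}$$
*For large $m$, the polynomial*
$$P(x,y)=\Pi(x,y)+\sum_{j=1}^2\varphi_j(x)u_j(y-x)+\sum_{j=1}^2\zeta_j(y)u_j(x-y)\tag{7}$$
*has degree less than $m$ in each variable. Moreover, $|P-\Pi|\le e^{-cm}$ on $[0,t]^2$, and*
$$|A_P-A_\Pi-U|(x)+|B_P-B_\Pi-V|(x)\le e^{-cm+x},\qquad x\ge0.\tag{8}$$

## 5. Estimation and asymptotic properties

### 5.1. The range of compatible survival probabilities

The following proposition is our main result. Its inequality uses the weaker distance and its construction uses the stronger one, so the rate (1) is sharp for both.

**Proposition 1 (Lower endpoint).** *Assume $(\mathbf H)$. There are $\gamma,c,K>0$ such that the following hold for large $m$ and all $0\le\eta\le\gamma m^{-1/2}$.*

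*(a) Every $\theta\in\Theta_m$ with $\mathrm{Kol}(\theta)\le\eta$ satisfies $S(\theta)\ge S^-+c\,\rho(m,\eta)$.*

*(b) Some $\theta\in\Theta_m$ with $\mathrm{TV}(\theta)\le\eta$ satisfies $S(\theta)\le S^-+K\rho(m,\eta)$.*

There are thus three regimes.

| Precision of the observed law | Order of the gain over $S^-$ |
|---|---|
| $\log(1/\eta)\le\sqrt m$ | $m^{-1/2}$ |
| $\sqrt m\le\log(1/\eta)\le m/\log m$ | $\log(1/\eta)/m$ |
| $\log(1/\eta)\ge m/\log m$, including $\eta=0$ | $1/\log m$ |

The upper endpoint behaves differently, because approaching $S^+$ requires moving the common shock beyond $t$. Assumption $(\mathbf H)$ is not needed here.

**Proposition 2 (Upper endpoint).** *There are $c,K>0$ such that the following hold for large $m$.*

*(a) Some $\theta\in\Theta_m$ with $\mathrm{TV}(\theta)\le e^{-cm}$ satisfies $S(\theta)\ge S^+-e^{-cm}$.*

*(b) Every $\theta\in\Theta_m$ with $\mathrm{Kol}(\theta)\le e^{-Km}$ satisfies $S(\theta)\le S^+-c$.*

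### 5.2. Estimation of the survival function

We now observe $n$ independent copies of $(Y,\delta)$. Fix $\alpha\in(0,1/2)$. A statistic $\widehat S^-$ is an *honest lower bound* if $\mathbb P_\theta(\widehat S^-\le S(\theta))\ge1-\alpha$ for all $\theta\in\Theta_m$. Honest upper bounds $\widehat S^+$ are defined symmetrically.

**Proposition 3 (Optimal confidence bounds).** *Assume $(\mathbf H)$. With constants that also depend on $\alpha$, the following hold for large $m$ and all $n\ge Km$.*

*(a) Every honest lower bound satisfies*
$$\mathbb P_0\big(\widehat S^-\le S^-+K\rho(m,1/n)\big)\ge1-\alpha-1/n,$$
*and there is an honest lower bound, not depending on $\theta_0$, with*
$$\mathbb P_0\big(\widehat S^-\ge S^-+c\,\rho(m,1/n)\big)\ge1-\alpha .$$

*(b) If $\log n\le cm$, every honest upper bound satisfies $\mathbb P_0(\widehat S^+\ge S^+-e^{-cm})\ge1-\alpha-1/n$. If $\log n\ge Km$, there is an honest upper bound, not depending on $\theta_0$, with $\mathbb P_0(\widehat S^+\le S^+-c)\ge1-\alpha$.*

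Since Proposition 1 includes $\eta=0$, it also gives a lower bound that no sample size can overcome.

**Proposition 4 (Minimax risk).** *For every $t>0$, with $\widehat S_n$ ranging over all estimators,*
$$\lim_{m\to\infty}\ \inf_{n\ge1}\ \inf_{\widehat S_n}\ \sup_{\theta\in\Theta_m}\mathbb E_\theta\big|\widehat S_n-S(\theta)\big|=\frac12 .$$

## 6. Examples

### 6.1. Exponential shocks

Take $P_0=Q_0=1$, so that $A_0=B_0=1$, $S(\theta_0)=e^{-2t}$ and $S^-=e^{-3t}$. The polynomial $P=(x-y)/\sqrt2$ also has $A_P=B_P=1$. Thus $(P,1)\in\Theta_2$ has the same observed law, while its survival probability is $e^{-2t}(1+t^2/2)$. By Proposition 1, the smallest survival probability in $\Theta_m$ with this observed law exceeds $e^{-3t}$ by the order $1/\log m$.

### 6.2. A degenerate parameter

Assumption $(\mathbf H)$ cannot be dropped from Proposition 1(b). The next statement applies, with $\tau=0$, to $P_0(x,y)=Q_0(x)=x/\sqrt2$.

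**Proposition 5 (Degenerate case).** *Suppose that $f_{Y,\delta=1}(\tau)=0<f_{Y,\delta=0}(\tau)$ under $\theta_0$ for some $\tau\ge0$. Then $S(\theta)\ge S^-+c$ for all $m$ and all $\theta\in\Theta_m$ with $\mathrm{TV}(\theta)=0$.*

## 7. Concluding remarks

At a generic true parameter, increasing the Laguerre degree does not restore identifiability. The lower end of the exact identified set moves to Peterson's bound at rate $1/\log m$, and Proposition 3 gives the corresponding finite-sample limit. Substantially tighter statements need information beyond the degree restriction.

Our results concern orders of magnitude as $m$ grows. The constants are not optimized and give no numerical guidance at the small degrees used in the experiments of [9]. We have not treated true laws outside the model.

## 8. Appendix

We write $\mathcal T_j$ for the Chebyshev polynomial of degree $j$ and use three classical facts.

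* **(F1)** The orthonormal Legendre polynomials are uniformly bounded on $[-1/2,1/2]$ ([15], Theorem 7.3.3).
* **(F2)** A real polynomial of degree at most $j$, bounded by $1$ on $[-1,1]$, is bounded by $|\mathcal T_j(w)|$ at real $w$ with $|w|\ge1$ ([16]). For such $w$, $\frac12(|w|+\sqrt{w^2-1})^j\le|\mathcal T_j(w)|\le|2w|^j$.
* **(F3)** Suppose that an entire function is bounded by $a$ on the ellipse $\{\cos\omega:|\operatorname{Im}\omega|\le\lambda\}$. Then its Chebyshev series truncated at degree $j$ has error at most $2ae^{-j\lambda}/(e^\lambda-1)$ on $[-1,1]$ ([17], Theorem 8.2).

### Appendix A. Proof of Lemma 1

The polynomials $\sqrt\kappa L_j(\kappa x)$ are orthonormal for $e^{-\kappa x}dx$ on $(0,\infty)$, and
$$|L_j(z)|\le\sum_{l\ge0}\frac{(j|z|)^l}{(l!)^2}\le e^{2\sqrt{j|z|}}.$$
Part (i) follows from the Cauchy–Schwarz inequality.

For (ii), normalize the integral to one. Part (i) gives $|g(x)|^2\le4d\,e^{8\sqrt{d|x|}}$ on $\mathbb R$. For $x\ge-b$, apply (i) to $g(x+\cdot)$ at $z=0$ and use $e^{-4s}\le e^{4|x|}e^{-4|x+s|}$. This gives $|g(x)|^2\le4d\,e^{4|x|}$. Hence $\log|g|^2\le\log(4d)+w$ on $\mathbb R$, where
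$$w(x)=4|x|\ \text{ if }|x|\le b,\qquad w(x)=8\sqrt{d|x|}\ \text{ otherwise}.$$
In either half-plane, $\log|g|$ is at most the Poisson integral of its boundary values, as one checks on each linear factor of $g$.

Let $|z|\le2t$. On $|x|\le4t$ we have $w\le K+K\sqrt{d/(1+b)}$. On $|x|>4t$ the Poisson kernel is at most $K/x^2$, and
$$\int_{4t}^\infty\frac{w(x)}{x^2}dx\le K\log d+\frac{16\sqrt d}{\sqrt{\max(b,4t)}}.$$
This proves (ii) for nonreal $z$. Real $z$ follow by continuity. ∎

### Appendix B. Proof of Lemma 2

Let $J=[t/2,3t/2]$ and $x_0,y_0\in[3t/4,5t/4]$. By (F1), every real $g$ of degree less than $2d$ satisfies $g(x_0)^2\le Kd\int_Jg^2$.

Take an odd $j\in\{d,d+1\}$ and put $v(u)=\mathcal T_j(u/t)/(ju/t)$. This polynomial has degree at most $d$. It satisfies $|v(0)|=1$ and $|v(u)|\le\min\{1,t/(d|u|)\}$ for $|u|\le t$. Applying the preceding inequality in each variable gives
$$F(x_0,y_0)^2\le Kd^2\iint_{J^2}F^2\,v(x-x_0)^2v(y-y_0)^2\,dx\,dy\le Kd^2a\Big(\sum_{l\in\mathbb Z}\frac1{(1+|l|)^2}\Big)^2.\qquad∎$$

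### Appendix C. Proof of Lemma 3

The mass $a=\iint P^2e^{-x-y}=\int_0^\infty(A_P+B_P)e^{-2x}dx$ satisfies $|a-1|\le\Delta(P)$. After normalization, the density of $(Z,\mathbb 1_{\{X_1\le X_2\}})$ is therefore within $2\Delta(P)$ of the true one in $L^1$. The observation is a function of this pair and of the independent time $X_3$, whose law is unchanged. Thus $\mathrm{TV}(\theta)\le\Delta(P)$. Finally,
$$\mathbb P_\theta(X_2\le t<X_1)=\frac1a\Big(\int_0^tB_P(y)e^{-2y}dy-M(P)\Big)\le2\Delta(P)+2\big(M^\star-M(P)\big)_+,$$
and (3) concludes the proof. ∎

### Appendix D. Proof of Lemma 4

Take two real Schwartz functions, orthonormal on $\mathbb R$, with Fourier transforms supported in $[-1,1]$. Translate them far to the right and orthonormalize them on $(0,\infty)$. For any prescribed $\varepsilon>0$, this gives real Schwartz functions $g_1,g_2$ with spectrum in $[-1,1]$, orthonormal on $(0,\infty)$, such that
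$$\int_{-\infty}^0(g_1^2+g_2^2)(1+|s|)^{2r}ds\le\varepsilon .$$
Put $q_j(s)=\sqrt\Omega\,g_j(\Omega s)$. The required representation follows by Fourier inversion.

By orthonormality, $\int_0^\infty\Psi(y+s,y)^2ds=B_0(y)$, so $B_\Psi\le B_0$. We also have
$$\Psi(x,y)^2\le B_0(y)\,(q_1^2+q_2^2)(x-y).$$
By (5), $B_0(x+s)\le KA_0(x)(1+s)^{2r}$ for $s\ge0$. Since $\Omega\ge1$, it follows that $A_\Psi\le K\varepsilon A_0$, with $K$ independent of $\varepsilon$. We fix $\varepsilon=1/K$.

For $0<y<t$,
$$B_0(y)-\int_0^{t-y}\Psi(y+s,y)^2e^{-s}ds\le B_0(y)\int_0^\infty(q_1^2+q_2^2)(s)\big(s+\mathbb 1_{\{s>t-y\}}\big)ds .$$
Integrating against $e^{-2y}dy$ gives $M^\star-M(\Psi)\le K\int_0^\infty s(q_1^2+q_2^2)\,ds\le K/\Omega$. ∎

### Appendix E. Proof of Lemma 5

**Bounds on $u_1$ and $u_2$.** The function $(1+s/k)^{2k}e^{-s}$ has maximum $(4/e)^k$ on $[0,\infty)$. Its integral is at least $\int_k^\infty4^ke^{-s}ds=(4/e)^k$. Hence
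$$|u_1(s)|\le(\sqrt e/2)^k\,|1+s/k|^k,\qquad s\in\mathbb R,$$
and the density $u_1^2e^{-s}$ is bounded by one, which implies $\sigma^2\ge1/12$. This density is that of $\Gamma-k$ given $\Gamma>k$, where $\Gamma$ is a gamma variable of shape $2k+1$. Since $\mathbb P(\Gamma>k)\ge1/2$ for $k\ge3$, we have $\mu\le5k$.

For $w\ge0$, the inequality $z\le e^{z-1}$ gives $1+w\le\frac43e^{-1/4}e^{3w/4}$ and $|1-w|\le e^{w/e}$. Thus, for $s\ge0$,
$$|u_1(s)|\le e^{-0.155k+3s/4},\qquad |u_1(-s)|\le e^{-0.193k+s/e}.$$
The additional factor in $u_2(\pm s)$ is at most $\sqrt{12}(s+5k)$. For large $k$, we obtain
$$|u_j(s)|\le e^{-k/7+4s/5},\qquad|u_j(-s)|\le e^{-k/7+2s/5},\qquad s\ge0,\ j=1,2.\tag{9}$$

**Bounds on the other factors.** Use (6) and Lemma 1(i), with $\kappa=1$ in each variable for $\Pi$ and $\kappa=2$ for $\varphi_j,\zeta_j$. Since $2\sqrt{2(N+1)x}\le100(N+1)+x/50$, we get, for large $m$,
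$$|\Pi(x,y)|\le e^{(k+x+y)/50},\qquad|\varphi_j(x)|,\,|\zeta_j(x)|\le e^{(k+x)/50},\qquad x,y\ge0.\tag{10}$$

**Conclusion.** The degree of $P$ in each variable is at most $N+k+1<m$. The bound on $[0,t]^2$ follows from (9) and (10).

Fix $x\ge0$. Regard the three terms of (7), evaluated at $(x,x+s)$, as elements $F_0,F_1,F_2$ of $L^2((0,\infty),e^{-s}ds)$. Then $\|F_0\|^2=A_\Pi(x)$ and $\|F_1\|^2=U(x)$. By (9) and (10),
$$\|F_0\|+\|F_1\|\le Ke^{(k+2x)/50},\qquad\|F_2\|\le Ke^{(k+x)/50-k/7},\qquad|\langle F_0,F_1\rangle|\le Ke^{(2k+3x)/50-k/7}.$$
Since $1/7-2/50>1/10$, expanding $A_P(x)=\|F_0+F_1+F_2\|^2$ gives $|A_P-A_\Pi-U|(x)\le Ke^{-k/10+x}$. The estimate for $B_P$ is symmetric. ∎

### Appendix F. Proof of Proposition 1(a)

Take $\gamma\le1$ and put $\Omega=1/\rho(m,\eta)$. Then $\log m\le\Omega\le\sqrt m$ and $\eta\le\gamma/\Omega$. The constants below do not depend on $\gamma$.

**Step 1: extension to negative times.** For $x\ge0$ we have $|h_\theta-h_0|(x)\le2\eta e^{3x}$. Lemma 1(i) with $\kappa=7$ and $d=6m$ yields
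$$|h_\theta(z)-h_0(z)|\le13\sqrt m\,\eta\,e^{13\sqrt{m|z|}},\qquad z\in\mathbb C.\tag{11}$$
Let $L=\min\{\log(1/\eta),m\}$ and $b=L^2/(169m)$. For $|z|\le b$, the right-hand side of (11) is at most $13\sqrt m$. Since $\overline F_3(-u)\ge1$ and $h_0$ is a fixed polynomial,
$$\overline F_{1,2}(-u,-u)\le e^{3u}h_\theta(-u)\le K\sqrt m\,e^{4u},\qquad0\le u\le b .$$
On the set $\{j\le\max(0,-x,-y)<j+1\}$ we have $e^{-4|x|-4|y|}\le e^{-5j}e^{-x-y}$. Summing over $j\ge0$ gives
$$\iint_{[-b,\infty)^2}P^2e^{-4|x|-4|y|}dx\,dy\le K\sqrt m .$$
Moreover, $\sqrt{m/(1+b)}\le Km/(\sqrt m+L)\le K\Omega$. Lemma 1(ii), applied in each variable, now gives
$$|P(z,w)|\le e^{K\Omega},\qquad|z|,|w|\le2t.\tag{12}$$

**Step 2: a bound on the density.** Let $\psi=Pe^{-(x+y)/2}$ and $J=[t/2,3t/2]$. Let $F$ be the Taylor polynomial of $\psi$ at $(t,t)$, of degree less than $d$ in each variable. By (12) and Cauchy's estimates on the polydisc of radius $t$, we have $|\psi-F|\le e^{K\Omega}2^{-d}$ on $J^2$. Choose $d$ of order $\Omega$ so that this is at most one.

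Consider one of the squares of Lemma 2. If $(X_1,X_2)$ lies in it and $X_3>3t/2$, then $Y=Z$ lies in a fixed interval of length $t/d$. That event has probability at most $K/d+4\eta\le K/d$. Also, $\overline F_3(3t/2)\ge\overline H(3t/2)\ge c$ for large $m$. By independence, the integral of $\psi^2$ over the square is at most $K/d$, and the same then holds for $F^2$. Lemma 2 gives
$$f_{1,2}=\psi^2\le K_1\Omega\quad\text{on }[3t/4,5t/4]^2 .$$

**Step 3: mass must cross time $t$.** By (2) and (5), the true $f_{Y,\delta=0}$ is at least some $c_1>0$ on $[0,t]$. For $0<\varepsilon\le t/4$,
$$\begin{aligned}\mathbb P_\theta(X_2\le t<X_1)&\ge\mathbb P_\theta(t-\varepsilon<Y\le t,\delta=0)-\mathbb P_\theta\big((X_1,X_2)\in[t-\varepsilon,t]^2\big)\\&\ge c_1\varepsilon-2\eta-K_1\Omega\varepsilon^2 .\end{aligned}$$
Take $\varepsilon=c_1/(2K_1\Omega)$, which is admissible for large $m$. By (3), $S(\theta)\ge S^-+c/\Omega-4\eta$. Choosing $\gamma\le c/8$ completes the proof. ∎

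### Appendix G. Proof of Proposition 1(b)

Put $\ell=\sqrt m+\log(1/\eta)$, so that $\rho(m,\eta)=\min\{1/\log m,\ell/m\}$. In each case below, $\Omega\in[1,\sqrt m]$ has order $1/\rho(m,\eta)$, and $\Psi$ is given by Lemma 4. By Lemma 3, it suffices to find $P$, of degree less than $m$ in each variable, with
$$\Delta(P)\le\eta,\qquad M(P)\ge M^\star-K/\Omega.\tag{13}$$

We first construct a polynomial $\widetilde\Psi$ and an interval $I_0$ such that
$$\sqrt{A_{\widetilde\Psi}}\le\Big(1+\frac Km\Big)\sqrt{A_0},\quad\sqrt{B_{\widetilde\Psi}}\le\Big(1+\frac Km\Big)\sqrt{B_0}\quad\text{on }I_0,\qquad M(\widetilde\Psi)\ge M^\star-\frac K\Omega.\tag{14}$$
For large $m$, the polynomial $\Pi=(1-1/\Omega)\widetilde\Psi$ then satisfies
$$A_\Pi\le\Big(1-\frac1\Omega\Big)A_0,\quad B_\Pi\le\Big(1-\frac1\Omega\Big)B_0\quad\text{on }I_0,\qquad M(\Pi)\ge M^\star-\frac K\Omega.\tag{15}$$
Every polynomial obtained from $\Pi$ by Lemma 5 satisfies the second condition of (13). It will remain to choose $U$ and $V$ so that the first holds.

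#### Case 1: $\ell\ge m/\log m$

**Step 1: polynomial approximation.** Take $\Omega=(\log N)/8$ and $I_0=\mathbb R$. For real $s$ and $|z|<1$, write
$$\exp\Big(\frac{is}2\operatorname{artanh}z\Big)=\sum_{l\ge0}p_l(s)z^l .$$
Each $p_l$ is a polynomial of degree at most $l$. Since $|\operatorname{Im}\operatorname{artanh}z|<\pi/4$, Cauchy's estimate gives $|p_l(s)|\le e^{\pi|s|/8}$.

For $|\xi|\le\Omega$ and $z=\tanh2\xi$, the series equals $e^{i\xi s}$, and $1-|z|\ge e^{-4\Omega}=N^{-1/2}$. The terms with $l>N-r$ therefore contribute at most $K\sqrt Ne^{-\sqrt N}e^{\pi|s|/8}$. Drop them, integrate against $\nu_j$ and take real parts. For large $m$, this gives real polynomials $\widetilde q_j$ of degree at most $N-r$ with
$$|\widetilde q_j(s)-q_j(s)|\le m^{-1}e^{\pi|s|/8}.$$
Put $\widetilde\Psi=\sum_j\beta_j(y)\widetilde q_j(x-y)$. Because $\pi/4<1$, (5) gives $A_{\widetilde\Psi-\Psi}\le Km^{-2}A_0$ and $B_{\widetilde\Psi-\Psi}\le Km^{-2}B_0$ on $\mathbb R$. Minkowski's inequality and Lemma 4 yield (14).

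**Step 2: exact matching.** Let $\mathcal E$ be the space of pairs $(U,V)$ of real polynomials of degree at most $2r$, with norm
$$\sup_{x\in\mathbb R}\frac{|U(x)|+|V(x)|}{(1+x^2)^r}.$$
This space does not depend on $m$. Since $(\partial_x+\partial_y)^{r+1}\Pi=0$, the pair $\mathbf w=(A_0-A_\Pi,B_0-B_\Pi)$ belongs to $\mathcal E$. Let $\mathcal B$ be the closed ball of radius $\Omega^{-2}$ about $\mathbf w$. By (5) and (15), for large $m$ every $(U,V)\in\mathcal B$ consists of strictly positive polynomials of degree exactly $2r$, and satisfies (6).

Let $a$ be the leading coefficient of $U$, and let $z_1,\dots,z_r$ be its zeros in the upper half-plane. Define
$$\varphi_1+i\varphi_2=\sqrt a\,\prod_{l=1}^r(x-z_l),$$
and define $\zeta_1,\zeta_2$ from $V$ in the same way. Then $U=\varphi_1^2+\varphi_2^2$ and $V=\zeta_1^2+\zeta_2^2$. These polynomials depend continuously on $(U,V)\in\mathcal B$, and so does the polynomial $P$ of (7).

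Again $(\partial_x+\partial_y)^{r+1}P=0$. Hence
$$\mathbf e(U,V)=(A_P-A_\Pi-U,\ B_P-B_\Pi-V)\in\mathcal E .$$
By (8) on $[0,1]$ and the equivalence of norms on $\mathcal E$, its norm is at most $Ke^{-cm}\le\Omega^{-2}$. The continuous map $(U,V)\mapsto\mathbf w-\mathbf e(U,V)$ thus sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point. At that point $A_P=A_0$ and $B_P=B_0$, so $\Delta(P)=0$.

#### Case 2: $\sqrt m\le\ell<m/\log m$

Put
$$R=m(3\ell/N)^2,\qquad\Omega=\gamma_1m/\ell,\qquad I_0=[-R,2m],\qquad I=[-R,4m],$$
where the constant $\gamma_1\in(0,1]$ is chosen below. For large $m$, we have $1\le R\le m$ and $1\le\Omega\le\sqrt m$.

**Step 1: a cutoff.** Let $j_0=\lceil2\Omega(R+t)\rceil$ and
$$\chi(x)=e^{-\Omega(x+R)}\sum_{l=0}^{j_0}\frac{(\Omega(x+R))^l}{l!}.$$
For $x\ge-R$, this is the probability that a Poisson variable of mean $\Omega(x+R)$ is at most $j_0$. Thus $0\le\chi\le1$ there. On $[0,t]$ the mean is at most $j_0/2$, and Chebyshev's inequality gives $1-\chi\le2/j_0\le1/\Omega$.

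**Step 2: polynomial approximation.** For $z=-R+w\in\mathbb C$ and $|\xi|\le\Omega$,
$$|\chi(z)e^{i\xi z}|\le2^{j_0}\exp\big\{\Omega\big(|w|/2+|\operatorname{Im}w|-\operatorname{Re}w\big)\big\}.$$
Take $\lambda=\ell/m\le1$ and transport the ellipse of (F3) to $I$. On it, $w=|I|(v_1+iv_2)^2$, where $v_1+iv_2=\sin(\omega/2)$ and $|v_2|\le\lambda$. Therefore
$$|w|/2+|\operatorname{Im}w|-\operatorname{Re}w=|I|\big(-\tfrac12v_1^2+2|v_1v_2|+\tfrac32v_2^2\big)\le4|I|\lambda^2 .$$
It follows that $|\chi(z)e^{i\xi z}|\le e^{K\gamma_1\ell}$ on the ellipse, with $K$ independent of $\gamma_1$.

Let $E_\xi$ be the Chebyshev series of $\chi(x)e^{i\xi x}$ on $I$, truncated at degree $\lfloor N/4\rfloor-r$. By (F3), its error is at most $2\sqrt m\,e^{K\gamma_1\ell-c\ell}$, with $c$ also independent of $\gamma_1$. Fix $\gamma_1\le c/(2K)$. Since $\ell\ge\sqrt m$, the error then decays faster than every power of $m$. Put
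$$\widetilde\Psi(x,y)=\sum_{j=1}^2\beta_j(y)\operatorname{Re}\int E_\xi(x)E_{-\xi}(y)\,d\nu_j(\xi).$$
This polynomial has degree at most $N/4$ in each variable. For large $m$,
$$|\widetilde\Psi-\chi(x)\chi(y)\Psi|\le1/m\quad\text{and}\quad|\widetilde\Psi|\le m^K\qquad\text{on }I^2 .$$
For $x\in I$ and $y>4m$, (F2) on $[0,4m]$ gives $|\widetilde\Psi(x,y)|\le m^K(y/m)^N\le m^Ke^{y/8}$. For $x\in I_0$, the region $y>4m$ thus contributes at most $2m^{2K}e^{-m}$ to $A_{\widetilde\Psi}(x)$. Hence $\sqrt{A_{\widetilde\Psi}}\le\sqrt{A_0}+2/m$ on $I_0$, and likewise for $B_{\widetilde\Psi}$. Together with (5), Step 1 and Lemma 4, this proves (14).

**Step 3: restoring positivity.** The polynomial $A_0-A_\Pi$ may be negative outside $I_0$. Define
$$D(x)=e^{-2\ell}\,\mathcal T_N(2x/m-1)^2,\qquad U=A_0-A_\Pi+D,\qquad V=B_0-B_\Pi+D .$$
By (F2), $D(x)\le e^{-2\ell+8Nx/m}\le e^{-2\ell+x}$ for $x\ge0$. Thus $\int_0^\infty De^{-2x}dx\le e^{-2\ell}$.

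The polynomial $A_\Pi$ has degree at most $N$ and is bounded by $Km^{2r}$ on $[0,m]$. For $x\notin I_0$, (F2) gives
$$A_\Pi(x)\le Km^{2r}|\mathcal T_N(2x/m-1)|,\qquad|\mathcal T_N(2x/m-1)|\ge\tfrac12\big(1+2\sqrt{R/m}\big)^N\ge\tfrac12e^{3\ell}.$$
Since $e^\ell/2\ge Km^{2r}$ for large $m$, we have $D\ge A_\Pi$ outside $I_0$. With (15), this shows that $U\ge0$ on $\mathbb R$. Likewise $V\ge0$.

Both $U$ and $V$ are therefore sums of two squares of polynomials of degree at most $N$, and (6) holds. Lemma 5 produces $P$ with
$$\Delta(P)\le2e^{-2\ell}+e^{-cm}\le e^{-\ell}\le\eta$$
for large $m$, because $\sqrt m\le\ell<m/\log m$. This proves (13). ∎

### Appendix H. Proof of Proposition 2

**Part (a).** By (2), the true sub-densities are $f_{Y,\delta=j}=a_j(x)e^{-3x}$, where the polynomials $a_0,a_1$ are nonnegative on $\mathbb R$. Let $E$ be the Taylor polynomial of $e^{-x/2}$ at $0$, of degree less than $d=\lfloor N/2\rfloor$. For $x\ge0$,
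$$|E(x)-e^{-x/2}|\le\frac{(x/2)^d}{d!}\le(2/3)^de^{3x/4}.$$
Hence $a_jE^2e^{-2x}$ is within $e^{-cm}$ of $f_{Y,\delta=j}$ in $L^1(0,\infty)$.

Apply Lemma 5 with $\Pi=0$, $U=a_1E^2$ and $V=a_0E^2$, and normalize $P$. The law of $(Z,\mathbb 1_{\{X_1\le X_2\}})$ is then within $e^{-cm}$ of the true law of $(Y,\delta)$ in total variation. Moreover, $\mathbb P(X_2<X_1\le t)\le e^{-cm}$.

Take $Q=u_1$. By (9),
$$\mathbb P(X_3\le k/4)\le2e^{-2k/7+3k/20}\le e^{-cm}.$$
Also $\mathbb P(Z\ge k/4)\le e^{-cm}$, because the true $Y$ has an exponential tail. Outside these two events, $(Y,\delta)=(Z,\mathbb 1_{\{X_1\le X_2\}})$. Thus $\mathrm{TV}(\theta)\le e^{-cm}$. Finally,
$$\{T\le t,\delta=0\}\subset\{X_2<X_1\le t\}\cup\{X_3\le t\},$$
and (4) gives the claim.

**Part (b).** If the claim fails, there are $m_j\ge m_0$ and $\theta_j\in\Theta_{m_j}$ with $\mathrm{Kol}(\theta_j)\le e^{-jm_j}$ and $S(\theta_j)>S^+-1/j$. By (4),
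$$\mathbb P_{\theta_j}(T\le t,\delta=0)\to0.\tag{16}$$
Inequality (11) did not use $(\mathbf H)$. It shows that the supremum of $|h_{\theta_j}-h_0|$ over the disc $|z|\le j^2m_j/676$ tends to zero. By Rouché's theorem, for large $j$ the polynomial $h_{\theta_j}$ has exactly $\deg h_0$ zeros in this disc. They converge to the zeros of $h_0$, none of which is $0$.

Under $\theta_j$ we have $e^x\overline F_3(x)=\prod_z(1-x/z)$, a product over fewer than $2m_j$ of the zeros of $h_{\theta_j}$. Those outside the disc satisfy $\sum|z|^{-1}\le1352/j^2$, so the product of their factors tends to one. Along a subsequence, $\overline F_3$ therefore converges pointwise to $G(x)=p(x)e^{-x}$, where $p$ is a polynomial with $p(0)=1$.

The function $G$ is analytic, nonconstant and nonincreasing on $[0,\infty)$, so $G(t/2)>G(t)$. By independence,
$$\mathbb P_{\theta_j}(T\le t,\delta=0)\ge\mathbb P_{\theta_j}(X_2<X_1,\,X_2\le t/2)\ \mathbb P_{\theta_j}(t/2<X_3\le t).$$
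Along the subsequence, the lower limit of the right-hand side is at least $\mathbb P_0(Y\le t/2,\delta=0)\,(G(t/2)-G(t))>0$. This contradicts (16). ∎

### Appendix I. Proof of Proposition 3

The limits on all honest bounds follow from the standard two-point argument. Take $\theta$ from Proposition 1(b) with $\eta=n^{-2}$, and note that $\rho(m,n^{-2})\le2\rho(m,1/n)$. The laws of the sample under $\theta$ and $\theta_0$ are within $1/n$ in total variation. Hence
$$\mathbb P_0\big(\widehat S^-\le S(\theta)\big)\ge1-\alpha-1/n,$$
which proves the first statement of (a). When $\log n$ is at most a small multiple of $m$, the parameter of Proposition 2(a) also has $\mathrm{TV}(\theta)\le n^{-2}$. The same argument proves the first statement of (b).

For attainment, we use the neighborhood method of Donoho [18]. Put $\varepsilon_n=\sqrt{\log(4/\alpha)/(2n)}$. Let $\mathcal C_n$ be the set of $\theta\in\Theta_m$ for which both functions $x\mapsto\mathbb P_\theta(Y>x,\delta=j)$ are uniformly within $\varepsilon_n$ of their empirical versions on $[0,\infty)$. Let $\widehat S^-$ and $\widehat S^+$ be the infimum and supremum of $S$ over $\mathcal C_n$, with values $0$ and $1$ if it is empty.

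The Dvoretzky–Kiefer–Wolfowitz inequality ([19]) states that an empirical distribution function has uniform error above $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$. Applied to $Y\mathbb 1_{\{\delta=j\}}$ for $j=0,1$, it gives $\mathbb P_\theta(\theta\in\mathcal C_n)\ge1-\alpha$. Both bounds are therefore honest.

On $\{\theta_0\in\mathcal C_n\}$, every $\theta\in\mathcal C_n$ has $\mathrm{Kol}(\theta)\le2\varepsilon_n$. For $n\ge Km$, we have $2\varepsilon_n\le\gamma m^{-1/2}$ and $\log(1/(2\varepsilon_n))\ge(\log n)/4$. Propositions 1(a) and 2(b) give the remaining statements. ∎

### Appendix J. Proof of Proposition 4

The constant estimator $1/2$ has risk at most $1/2$. For the converse, fix $\varepsilon>0$. Choose latent densities under which $X_2\le t<\min(X_1,X_3)$ almost surely, and approximate their square roots in $L^2$ by Laguerre expansions. Since $(\mathbf H)$ holds on a dense set, (3) gives a parameter $\theta_0$ that satisfies $(\mathbf H)$ and has $S(\theta_0)-S^->1-\varepsilon$.

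For large $m$, Proposition 1(b) with $\eta=0$ gives $\theta\in\Theta_m$ with the same observed law and $S(\theta_0)-S(\theta)>1-2\varepsilon$. For every $n$, any estimator has the same distribution under these two parameters. By the triangle inequality, one of its two risks exceeds $1/2-\varepsilon$. ∎

### Appendix K. Proof of Proposition 5

Suppose that $S(\theta)\to S^-$ along a sequence with $\mathrm{TV}(\theta)=0$. By (3) and $\overline F_3(t)\ge S^->0$, we have $\mathbb P_\theta(X_2\le t<X_1)\to0$.

The polynomial $e^x\overline F_3(x)$ divides $h_0$ and equals one at $0$. There are finitely many such polynomials, so we may assume that it is constant along the sequence. By (2), $B_P$ is then a fixed polynomial $B$, of degree $2r'$ say, with $B(\tau)>0$. Also $A_P(\tau)=0$, so that $P(\tau,\cdot)\equiv0$.

Write $P(y+s,y)=\sum_{j=0}^{r'}y^jp_j(s)$ and fix $0<\varepsilon<t$. The equivalence of norms on polynomials of degree at most $r'$ in $y$ gives
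$$\sum_j\int_0^\infty p_j^2e^{-s}ds\le K\int_0^1B(y)\,dy\le K,\qquad\sum_j\int_\varepsilon^\infty p_j^2e^{-s}ds\le K_\varepsilon\,\mathbb P_\theta(X_2\le t<X_1)\to0 .$$
For the second bound, we integrated over $t-\varepsilon<y<t$.

Since $\sum_j(\tau-s)^jp_j(s)=P(\tau,\tau-s)=0$, for $0\le s\le\varepsilon$ we have
$$|P(\tau+s,\tau)|=\Big|\sum_j\big(\tau^j-(\tau-s)^j\big)p_j(s)\Big|\le K\varepsilon\sum_j|p_j(s)| .$$
Splitting the integral that defines $B(\tau)$ at $\varepsilon$ gives $B(\tau)\le K\varepsilon^2+o(1)$, with $K$ independent of $\varepsilon$. Hence $B(\tau)=0$, a contradiction. ∎
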